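# Contaminated Multi-task Learning with Few Tasks per Round: A Fourth-Root Law for Robust Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering makes multi-task learning robust to an $\epsilon$ fraction of contaminated tasks at a cost free of the dimension $d$, provided that every step examines all tasks. Federated and mini-batch training instead examine a cohort of $m\ll d$ tasks per step, each with $n$ samples. We determine the error that persists in this regime however many steps are taken. We first show that every translation equivariant aggregation rule, including medians, Krum and filtering, leaves an error of at least $\sqrt{\epsilon d/(nm)}$. This barrier comes from estimating the gradient, whereas learning needs only a descent direction. We give a polynomial-time rule that turns the variance created by an attack into descent, and that lowers the error to $\sqrt{\epsilon/n}\,(d/m)^{1/4}$. It uses no trusted data and no information from earlier rounds, and it applies to smooth nonconvex risks and heterogeneous tasks. Under a quantitative form of the standard Byzantine resilience criterion, this rate is optimal up to a constant among rules whose second moment has the order of the sample mean's. A polynomially larger second moment does not change the exponent $1/4$. The improvement is impossible if contaminated tasks can read the clean gradients of the current round.

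## 1 Introduction

The usual way to protect gradient descent against unreliable data sources is to replace the average of their gradients by a robust mean estimator [CSX17, YCRB18, PSBR20]. Tian, Li and Avella Medina [TLA26] recently developed this approach for heterogeneous multi-task learning. They showed that broad families of penalties and outlier scores suffer a contamination error of order $\epsilon\sqrt{d/n}$, and that filtering removes the factor $\sqrt d$ in a wide regime.

Their filter examines all task gradients jointly. In cross-device federated learning, a round involves far fewer tasks than parameters, and a task may never return. We study what robust aggregation can achieve in that setting.

### 1.1 Problem setup

Tasks are drawn independently from a population. Task $k$ has $n$ observations, population risk $\mathcal L^{(k)}$ and empirical risk $\hat{\mathcal L}^{(k)}$. We wish to minimize the average risk $\mathcal L=\mathbb E\mathcal L^{(k)}$ over $\mathbb R^d$.

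In round $t$, a new cohort of $m$ tasks sends reports $x_1,\dots,x_m$. A clean task reports $\nabla\hat{\mathcal L}^{(k)}(\theta_t)$. The server applies a possibly randomized *aggregation rule* $f$ and sets
$$\theta_{t+1}=\theta_t-\eta_t f(x_1,\dots,x_m).\tag{1}$$
We write $\mu=\nabla\mathcal L(\theta_t)$. Throughout, $m\le d$ and $\epsilon\le1/12$, and $\epsilon m$ and $N=m/3$ are positive integers.

**Assumption 1 (Clean reports).** The clean reports are independent copies of $\mu+u+g$, where $u$ and $g$ are centered, $\mathbb E\|u\|^2\le h^2$, and $\mathbb Ee^{\langle v,g\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

Here $u=\nabla\mathcal L^{(k)}-\nabla\mathcal L$ is the heterogeneity and $g$ is the sampling noise. The heterogeneity and sub-Gaussian gradient conditions of [TLA26] give Assumption 1 with $\sigma\asymp n^{-1/2}$. We put
$$\varsigma^2=h^2+\sigma^2,\qquad \Lambda=h^2+\sigma^2d/m .$$

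**Assumption 2 (Contamination).** In each round an adversary chooses a set $B\subseteq[m]$ with $|B|\le\epsilon m$ and arbitrary reports $(x_k)_{k\in B}$. It knows the rule, the distributions, $\theta_t$ and the entire past. It does not see the clean reports of the current round.

We assess a rule by a quantitative form of the resilience condition of Blanchard et al. [BEGS17].

**Definition 1.** A rule is *$(\rho,V)$-resilient*, where $V\ge1$, if for every $\mu$, every clean distribution and every attack allowed above,
$$\mathbb E\langle f,\mu\rangle\ge\tfrac12\big(\|\mu\|^2-\rho^2\big),\qquad \mathbb E\|f\|^2\le V\big(\|\mu\|^2+\Lambda\big).$$

The quantity $\mathbb E\langle f,\mu\rangle$ is the first-order expected decrease of the risk. Thus the *radius* $\rho$ is the gradient norm down to which progress is guaranteed, and $V$ governs the speed of that progress. For $h=0$, the sample mean of a clean cohort satisfies the second inequality with $V=1$.

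### 1.2 A motivating dimension gap

Let $h=0$. A robust mean of $m$ reports has error of order $\sigma\sqrt{d/m}$. One may hope that this error averages out over the rounds, leaving only a dimension-free contamination term. In fact a $\sqrt\epsilon$ fraction of it is bias. For $m=1/\epsilon$ the bias is $\epsilon\sqrt{d/n}$, which is the gap that filtering was introduced to close. This leads to our main question.

> *Is the error $\sigma\sqrt{\epsilon d/m}$ forced by the small cohort, or only by the decision to estimate the gradient?*

### 1.3 Our contributions

1. **A barrier for robust mean aggregation.** Every translation equivariant rule has an error floor of at least $\sigma\sqrt{\epsilon d/m}$. Up to a logarithm, this remains true under i.i.d. contamination (Theorem 1).
2. **A rule that breaks the barrier.** We construct a polynomial-time rule with $V=O(1)$ and $\rho^2\lesssim\epsilon\varsigma\sqrt\Lambda$ (Theorem 3). We derive learning guarantees for it in general smooth problems (Corollary 1), and for mean estimation under the contamination model of [TLA26] (Proposition 1).
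3. **Matching lower bounds for all rules** (Theorem 2).

For $h\lesssim\sigma$ and $V$ a large enough constant, the optimal radii are as follows, up to universal constants.

| Rules | Adversary | Optimal radius |
|---|---|---|
| translation equivariant | Assumption 2 | $\sigma\sqrt\epsilon\,(d/m)^{1/2}$ |
| all | also reads the current clean reports | $\sigma\sqrt\epsilon\,(d/m)^{1/2}$ |
| all | Assumption 2 | $\sigma\sqrt\epsilon\,(d/m)^{1/4}$ |

### 1.4 Related works

**Robust aggregation.** Krum is resilient once $\|\mu\|$ exceeds a multiple of $\sigma\sqrt d$ [BEGS17]. Analyses of client sampling based on the total variance [AFG+24] give $\sigma\sqrt{\epsilon d}$ in our notation. Spectral filters [DK23, DD21, AGS25] give $\sigma\sqrt{\epsilon(1+d/m)}$. To our knowledge this was the best available radius.

Karimireddy, He and Jaggi [KHJ21] showed that rules without history have an error floor, and that momentum removes it when the same workers keep returning. Streaming filters [DKPP22] obtain dimension-free error by retaining information about a fixed contaminated distribution. Zeno [XKG19] and FLTrust [CFLG21] judge reports by their usefulness for descent, but need trusted data.

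**Sensitivity and testing.** The expression $\sqrt{\epsilon d/m}$ also appears in a lower bound on the sensitivity of accurate estimators to worst-case changes of the sample [IKMS26]. Theorem 1(i) is an elementary relative of that bound.

Fourth roots are known from robust mean testing. There, Canonne et al. [CHL+23] obtain separation terms $\sqrt\epsilon(d/m)^{1/4}$ and $\epsilon^{3/4}(d/m)^{1/4}$, and they distinguish oblivious from adaptive adversaries. Our hard instances are close in spirit to theirs. The problems behave differently, however: the fourth root survives an adaptive adversary in testing, and does not in descent.

**Tools.** Algorithm 1 is a known filter [DK23, AGS25]. The Chebyshev extrapolation in Theorem 1(ii) is adapted from support size estimation [WY19], and the moment matching in Theorem 2(ii) is in the style of [DKS17].

### 1.5 Notation and organization

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The letters $c,C$ and the relations $\lesssim,\asymp$ involve only universal constants unless stated otherwise. The all-ones vector is $\mathbf 1$, and $\mathbf 1_B$ is the indicator vector of $B$.

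Section 2 gives the barrier. Section 3 gives the lower bounds, the new rule and its consequences. Section 4 discusses limitations. All proofs are in the appendices.

## 2 Negative results on robust mean aggregation

A rule is *translation equivariant* if $f(x_1+v,\dots,x_m+v)=f(x_1,\dots,x_m)+v$ for all $v$. Examples include coordinate-wise, geometric and Tukey medians, trimmed means, Krum, penalized centers and filtering.

Consider the Gaussian mean model, with observations $z\sim N(\theta^*,I_d)$ and loss $\frac12\|z-\theta\|^2$. Here $\sigma=n^{-1/2}$ and $h=0$. A task with sample mean $\bar z^{(k)}$ reports $\theta_t-\theta^*+\xi_k$, where $\xi_k=\theta^*-\bar z^{(k)}$.

Suppose the data are contaminated in the same way in each round, and let $\beta=\mathbb Ef(\xi_1,\dots,\xi_m)$. For an equivariant rule, (1) reads $\theta_{t+1}-\theta^*=(1-\eta_t)(\theta_t-\theta^*)-\eta_tf(\xi_1,\dots,\xi_m)$. Hence
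$$\mathbb E\theta_T-\theta^*=\pi_T(\theta_0-\theta^*)-(1-\pi_T)\beta,\qquad \pi_T=\prod_{t<T}(1-\eta_t).$$
Every step-size schedule that forgets the initialization therefore has limiting bias $\|\beta\|$.

**Theorem 1.** Let $f$ be translation equivariant.

(i) Suppose $f$ has a finite second moment on clean reports. There are $\epsilon m$ positions, and fixed sample means for the tasks in these positions, such that
$$\|\beta\|\ge\sigma\sqrt{\epsilon d/m}.$$

(ii) Suppose $\|f(x)\|\le A\max_k\|x_k\|$ for some $A\ge1$, and $\epsilon m\ge C\log(Am)$. There is a distribution $Q$ with the following property. If each task independently has its sample mean replaced by a draw from $Q$ with probability $\epsilon$, then
$$\|\beta\|\ge c\,\sigma\sqrt{\frac{\epsilon d}{m\log(Am)}}.$$

**Remark 1.** Taking $\mu=-\beta$ in (i) gives $\mathbb Ef=0$. So an equivariant rule has radius $\rho\ge\sigma\sqrt{\epsilon d/m}$, whatever $V$ is. The attack simply replays the same sample means in every round. Part (ii) shows that drawing cohorts at random does not prevent this. Its growth condition holds with $A=1$ for rules with values in the convex hull of the reports, and with $A=\sqrt m$ for coordinate-wise medians and trimmed means.

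## 3 Robust multi-task learning through covariance correction

### 3.1 Minimax lower bounds

The next theorem places no structural or computational restriction on the rule.

**Theorem 2.** Let $f$ be $(\rho,V)$-resilient for $h=0$.

(i) If $V\le d$, then $\rho\ge c\,\sigma\sqrt\epsilon\,\big(d/(mV)\big)^{1/4}$.

(ii) If $\epsilon m\ge C\log(V/\epsilon)$, then $\rho\ge c\,\sigma\,\epsilon^{3/4}(d/m)^{1/4}/\log(V/\epsilon)$.

(iii) If $f$ remains $(\rho,V)$-resilient when the contaminated reports may depend on the clean reports of the same round, then $\rho\ge\sigma\sqrt{\epsilon d/m}$.

All three bounds use only Gaussian clean reports. They extend to $h\lesssim\sigma$, since this changes $\Lambda$ by a constant factor.

### 3.2 The aggregation rule

We use the following filter as a subroutine.

> **Algorithm 1 (Filter).** Input: $x_1,\dots,x_N$. Put $o=\epsilon m$ and $w_1=\dots=w_N=1$.
>
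> While $W=\sum_iw_i\ge N-2o$:
> 1. Record $\mu_w=W^{-1}\sum_iw_ix_i$ and $\Sigma_w=W^{-1}\sum_iw_i(x_i-\mu_w)(x_i-\mu_w)^\top$. Leave the loop if $\Sigma_w=0$.
> 2. Let $v$ be a top unit eigenvector of $\Sigma_w$, and let $\gamma_i=\langle v,x_i-\mu_w\rangle^2$.
> 3. Multiply each $w_i$ by $1-\gamma_i/\max_{j:w_j>0}\gamma_j$.
>
> Return the recorded pair $(\hat\mu,\hat\Sigma)$ with the smallest $\|\Sigma_w\|$.

**Lemma 1.** Suppose $x_i=\mu+\xi_i$ for all but at most $\epsilon m$ indices. Put $\bar\xi=N^{-1}\sum_{i\le N}\xi_i$ and $S=N^{-1}\sum_{i\le N}\xi_i\xi_i^\top$. Then $\|\hat\Sigma\|\le8\|S\|$, and for every $v$,
$$|\langle v,\hat\mu-\mu-\bar\xi\rangle|\le7\sqrt\epsilon\Big(\sqrt{v^\top Sv}+\sqrt{v^\top\hat\Sigma v}\Big).\tag{2}$$
In particular, $\|\hat\mu-\mu-\bar\xi\|\le27\sqrt{\epsilon\|S\|}$.

Since $\mathbb E\|S\|\lesssim\Lambda$, the filter alone has radius $O(\sqrt{\epsilon\Lambda})$ and $V=O(1)$, even if the adversary reads the clean reports. Thus Theorems 1(i) and 2(iii) are tight.

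Two observations lead to a better rule.

First, only the direction $v=\mu$ of (2) matters for descent. The attack lowers $\langle\hat\mu,\mu\rangle$ by about $\sqrt\epsilon\,q$ at most, where $q^2=\mu^\top\hat\Sigma\mu$. The vector $\hat\Sigma\mu$ has inner product $q^2$ with $\mu$. Adding $\hat\Sigma\mu/\tau$ to $\hat\mu$ would therefore leave a net loss of only $O(\epsilon\tau)$.

Second, $\hat\Sigma\mu$ depends on the unknown $\mu$ only through its projection onto the range of $\hat\Sigma$. That space has dimension at most $N$. So $N$ further reports estimate the projection with a bias free of $d$.

> **Algorithm 2 (Covariance-corrected aggregation).** Input: $x_1,\dots,x_m$, $\epsilon$ and $\varsigma$.
> 1. Split the reports into three groups of size $N$.
> 2. Apply Algorithm 1 to the first group to obtain $(\hat\mu,\hat\Sigma)$. If $\hat\Sigma=0$, return $\hat\mu$.
> 3. Let $\Pi$ be the orthogonal projection onto the range of $\hat\Sigma$. Apply Algorithm 1 separately to the vectors $\Pi x_i$ of the second and third groups. Call the resulting means $\hat\nu$ and $\hat\nu'$.
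> 4. Return
> $$f=\hat\mu+\frac{10\,\hat\Sigma\hat\nu}{\varsigma\|\hat\Sigma\|^{1/2}+\sqrt{\hat\nu'^\top\hat\Sigma\hat\nu'}}.$$

All steps can be carried out on the Gram matrix of the reports, in $O(m^2d)+\mathrm{poly}(m)$ operations. The third group serves only to control the length of the correction.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 2 is $(\rho,V)$-resilient with $V\le C$ and
$$\rho^2=C\epsilon\,(\sigma+h)\Big(\sigma\sqrt{d/m}+h\Big).$$

**Remark 2.** For $h\lesssim\sigma$ the radius is $\sigma\sqrt\epsilon(d/m)^{1/4}$, which is optimal by Theorem 2(i). For $h\gtrsim\sigma\sqrt{d/m}$ it reduces to the heterogeneity term $\sqrt\epsilon h$ of [TLA26]. In general it is, up to a constant, the geometric mean of the filter's radius $\sqrt{\epsilon\Lambda}$ and the dimension-free quantity $\sqrt\epsilon\varsigma$.

### 3.3 Robust multi-task gradient descent

**Corollary 1.** Suppose $\mathcal L$ is $L$-smooth on $\mathbb R^d$ with $L\ge1$, and Assumptions 1 and 2 hold in every round. Let $\Delta_0=\mathcal L(\theta_0)-\inf\mathcal L$. Run (1) with Algorithm 2 for $T$ rounds, so that $K=mT$ tasks are used. Let $\rho$ and $V$ be as in Theorem 3.

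(i) With $\eta_t=1/(2LV\sqrt T)$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le2\rho^2+\frac{8LV\Delta_0+\Lambda}{\sqrt T}.$$

(ii) Suppose also that $\mathcal L$ is $L^{-1}$-strongly convex with minimizer $\theta^*$, and take $\eta_t=4L/(t+8L^2V)$. Then, with a constant depending only on $L$,
$$\mathbb E\|\theta_T-\theta^*\|^2\lesssim\frac{\sigma^2d}{K}+\frac{h^2}{T}+\frac{\Delta_0}{T^2}+\rho^2.$$

For homogeneous tasks, once the initialization is forgotten, the error in (ii) is
$$\sqrt{\frac d{nK}}+\sqrt{\frac\epsilon n}\Big(\frac dm\Big)^{1/4}.$$
The first term is the usual rate for $K$ clean tasks. By Theorem 1, every equivariant rule has exponent at least $1/2$ in the second term.

### 3.4 Example: mean estimation from a fixed set of tasks

In [TLA26] the adversary sees all the data before contaminating it. Random cohorts recover the improvement in that model as well.

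Consider $K$ fixed tasks, each with $n$ independent observations that are $1$-sub-Gaussian about the task mean $\theta^{(k)*}$. Let $\theta^*=K^{-1}\sum_k\theta^{(k)*}$, suppose $K^{-1}\sum_k\|\theta^{(k)*}-\theta^*\|^2\le h^2$, and put $\sigma=n^{-1/2}$. An adversary inspects all the data and replaces at most $\epsilon K$ datasets. In each round, the server draws the three groups independently, each as a uniform $N$-subset of $[K]$.

**Proposition 1.** Let $K\ge md$. Use the squared loss and the step sizes of Corollary 1(ii). With probability at least $0.99-2e^{-d}-3Te^{-\epsilon m/3}$,
$$\|\theta_T-\theta^*\|^2\lesssim\frac d{nK}+\frac\Lambda T+\frac{\|\theta_0-\theta^*\|^2}{T^2}+\rho^2 .$$

## 4 Discussion

When cohorts are smaller than the dimension, robust descent is strictly easier than robust gradient estimation. The dependence on $d/m$ falls from a square root to a fourth root. To obtain this gain, the server must give up translation equivariance and keep the current reports from the adversary.

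Our lower bounds concern update (1). Theorem 1 bounds its actual error, while Theorem 2 bounds the radius of guaranteed descent. Neither applies to a server that stores further information across rounds. The learning guarantees are for unconstrained problems.

Two quantitative gaps remain. For large $V$, we locate the optimal power of $\epsilon$ only between $1/2$ and $3/4$. For $\sigma\ll h\ll\sigma\sqrt{d/m}$, we do not know whether the cross term $\epsilon\sigma h\sqrt{d/m}$ in $\rho^2$ is necessary.

## Appendix A. Technical details of Section 2

Rescale so that $\sigma=1$. Averaging over its internal randomness, we may take $f$ to be deterministic.

**Lemma 2.** If $\psi$ is a square-integrable, translation equivariant function of independent $N(0,I_d)$ vectors $\zeta_1,\dots,\zeta_r$, then $\mathbb E\langle\psi,\sum_i\zeta_i\rangle=d$.

*Proof.* We have $\psi=\bar\zeta+\psi(\zeta_1-\bar\zeta,\dots,\zeta_r-\bar\zeta)$. The last term is independent of $\bar\zeta$, and $r\,\mathbb E\|\bar\zeta\|^2=d$. ∎

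### A.1 Proof of Theorem 1(i)

Let the $\xi_k$ be independent $N(0,I_d)$. By Lemma 2, some set $B$ of size $\epsilon m$ satisfies $\mathbb E\langle f,\sum_{k\in B}\xi_k\rangle\ge\epsilon d$. Put $F=\mathbb E[f\mid(\xi_k)_{k\in B}]$. By Cauchy–Schwarz,
$$(\epsilon d)^2\le\mathbb E\|F\|^2\cdot\epsilon md .$$
So $\|F\|^2\ge\epsilon d/m$ for some value of $(\xi_k)_{k\in B}$. Fixing that value gives $\beta=F$. ∎

### A.2 Proof of Theorem 1(ii)

Write $\mathsf N=N(0,I_d)$ and $F(P)=\int f\,dP^{\otimes m}$. Let $b=\sup_Q\|F((1-\epsilon)\mathsf N+\epsilon Q)\|$. It suffices to bound $b$ from below.

**Step 1: interpolation nodes.** Let $D=\lceil\log_2(16Am^{3/2})\rceil$ and $R=D/(24m)$. Define
$$w_i=R\big(D^{-2}+\sin^2(\pi i/2D)\big),\qquad i=0,\dots,D.$$
Then $w_i\le2R\le\epsilon/2$. Also $w_i\ge R(1+i^2)/D^2$, so $\sum_iw_i^{-1}\le3D^2/R$.

Let $\ell_i$ be the Lagrange coefficients for which $p(0)=\sum_i\ell_ip(w_i)$ whenever $\deg p\le D$. The nodes are the extrema of a rescaled Chebyshev polynomial $T_D$, and the $\ell_i$ alternate in sign. Hence
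$$\sum_i|\ell_i|=T_D(1+2/D^2)\le\cosh2<4.$$

**Step 2: a random contamination.** For each $i$, create $J_i=\lfloor\epsilon|\ell_i|/(8w_i)\rfloor$ atoms of mass $w_i$ at independent $\mathsf N$-distributed locations. Their total mass $\omega$ is at most $\epsilon/2$. Their number $J$ is at most $\epsilon D^2/R$.

Let $P_0$ be $(1-\omega)\mathsf N$ plus these atoms. For one more independent $y\sim\mathsf N$, define
$$P_w=P_0+w(\delta_y-\mathsf N),\qquad \phi(w)=\mathbb E\langle F(P_w),y\rangle .$$
The distributions $P_0$ and $P_{w_i}$ are admissible contaminations of $\mathsf N$. In $P_{w_i}$, the point $y$ is exchangeable with the other $J_i$ atoms of mass $w_i$. We may therefore replace $y$ in the inner product by the average of these $J_i+1$ locations. This gives
$$|\phi(w_i)|\le b\sqrt{d/(J_i+1)}.\tag{3}$$

**Step 3: extrapolation to zero.** The function $\phi$ is a polynomial with $\phi(0)=0$. Expanding $P_w^{\otimes m}$ shows that its coefficient of $w^j$ is a signed sum of $2^j\binom mj$ terms $\mathbb E\langle f(x),y\rangle$. In each term, every $x_k$ has marginal law $\mathsf N$, so the term is at most $A\sqrt m\,d$ in absolute value.

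For $0<w\le2R$ we have $2mw\le D/6$. Thus $\phi(w)/w$ differs from its Taylor polynomial of degree $D$ by at most
$$2Am^{3/2}d\sum_{l>D}\frac{(2mw)^l}{l!}\le2Am^{3/2}d\,2^{-D}\le\frac d8 .$$
Apply Step 1 to this Taylor polynomial, then (3) and Cauchy–Schwarz:
$$|\phi'(0)|\le\frac d2+b\sqrt d\sum_i\sqrt{\frac{8|\ell_i|}{\epsilon w_i}}\le\frac d2+10\,bD\sqrt{\frac d{\epsilon R}}.\tag{4}$$

**Step 4: equivariance.** Sample from $P_0^{\otimes m}$ by assigning each position $k$ either to an atom or, with probability $1-\omega$, to its own independent Gaussian vector $g_k$. Given the assignment, $f$ is an equivariant function of $g_1,\dots,g_m$ and the atom locations $y_1,\dots,y_J$. Lemma 2 yields
$$d=\sum_k\mathbb E\langle f,g_k\rangle+\mathbb E\Big\langle F(P_0),\sum_jy_j\Big\rangle .$$
The term $\mathbb E\langle f,g_k\rangle$ receives a contribution only when position $k$ is assigned to $g_k$. Comparing with the linear coefficient of $\phi$, the first sum equals $(1-\omega)\phi'(0)$. The last term is at most $b\sqrt{dJ}$.

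Together with (4), this gives $d/2\le11bD\sqrt{d/(\epsilon R)}$. Hence $b\ge c\sqrt{\epsilon d/(mD)}$. ∎

## Appendix B. Technical details of Section 3

We use one standard estimate, which follows from the net argument of [Ver18, Section 4.4]. If a $p\times r$ matrix $G$ has independent centered $\sigma$-sub-Gaussian rows, then for all $t\ge0$,
$$\mathbb P\big(\|G\|^2>C\sigma^2(p+r+t)\big)\le e^{-t}.\tag{5}$$

### B.1 Proof of Theorem 2

Take $\sigma=1$, and let $X\in\mathbb R^{m\times d}$ have rows $x_k$. Both inequalities of Definition 1 may be averaged over a random $\mu$ and a random attack. In each part we take $\mu\sim N(0,sI_d)$, so that $\mathbb E\|\mu\|^2=sd$.

In parts (i) and (iii), $B$ is a uniform subset of size $\epsilon m$, and $a=\mathbf 1-\epsilon^{-1}\mathbf 1_B$. Note that $a\perp\mathbf 1$, $\|a\|^2\le m/\epsilon$ and $\mathbb Ea=0$.

**Proof of (i).** Let $\kappa=c_0/\sqrt V$ for a small constant $c_0$, and let $s=\kappa\epsilon/\sqrt{md}$. Since $m\le d$, we have $sm/\epsilon\le\kappa$.

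Given $B$ and $\mu$, draw the columns of $X$ independently, the $j$th from
$$N\big(\mu_ja,\ I_m-s\epsilon^{-2}\mathbf 1_B\mathbf 1_B^\top\big).$$
This covariance is positive definite. The rows outside $B$ are independent $N(\mu,I_d)$ and are independent of the rows in $B$. So Assumption 2 holds.

Given only $B$, the columns are independent $N(0,\Gamma_B)$, where
$$\Gamma_B=I_m+s(\mathbf 1a^\top+a\mathbf 1^\top-\mathbf 1\mathbf 1^\top),\qquad\|\Gamma_B-I_m\|\le3\kappa\le\tfrac12 .$$
Gaussian conditioning gives $\mathbb E[\mu\mid X]=sX^\top r$, with $r=\mathbb E[\Gamma_B^{-1}a\mid X]$. From $\Gamma_Ba=a+s\|a\|^2\mathbf 1$ we obtain $\|\Gamma_B^{-1}a-a\|\le2\kappa\sqrt m$. Therefore
$$\|r\|\le\|\bar a\|+2\kappa\sqrt m,\qquad\text{where }\bar a=\mathbb E[a\mid X].$$

We next show that $\bar a$ is small. Bayes' rule gives $\mathbb E\bar a_i^2=\chi^2(P_{X\mid i\in B}\,\|\,P_X)$. Couple $B$ with a uniform set $B'\ni i$ of the same size so that the two differ by at most one swap. By joint convexity of $\chi^2$, it suffices to bound $\chi^2(P_{X\mid B'}\|P_{X\mid B})$ for such pairs.

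Put $E=\Gamma_B^{-1/2}(\Gamma_{B'}-\Gamma_B)\Gamma_B^{-1/2}$. Then
$$\|E\|_F^2\le4\|\Gamma_{B'}-\Gamma_B\|_F^2\le16s^2m/\epsilon^2=16\kappa^2/d .$$
Consequently
$$1+\chi^2(P_{X\mid B'}\|P_{X\mid B})=\det(I-E^2)^{-d/2}\le e^{16\kappa^2}.$$
It follows that $\mathbb E\|\bar a\|^2\le32\kappa^2m$ and $\mathbb E\|r\|^2\le72\kappa^2m$.

We also have $\|r\|^2\le4m/\epsilon\le4md$ surely. By (5), for a large universal $C_0$, the event $\|X\|^2>C_0d$ contributes at most $m/64$ to $\mathbb E\|X^\top r\|^2$. Using $V\le d$ and taking $c_0$ small,
$$\mathbb E\|X^\top r\|^2\le72C_0\kappa^2md+\frac m{64}\le\frac{md}{32V}.$$

Finally, $\mathbb E\|f\|^2\le V(sd+d/m)\le2Vd/m$. By Cauchy–Schwarz,
$$\tfrac12(sd-\rho^2)\le\mathbb E\langle f,\mu\rangle=s\,\mathbb E\langle f,X^\top r\rangle\le sd/4 .$$
Hence $\rho^2\ge sd/2=\frac12c_0\epsilon\sqrt{d/(mV)}$. ∎

**Proof of (ii).** Let $D=\lceil C_1\log(V/\epsilon)\rceil$ for a large constant $C_1$, and let $H=4D/\epsilon$. The hypothesis lets us assume $\epsilon m\ge12D$.

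*A distribution with vanishing odd moments.* Let $p$ be an odd polynomial of degree less than $D$. Bernstein's inequality $|p'(x)|\le D(H^2-x^2)^{-1/2}\sup_{[-H,H]}|p|$ implies
$$|p(1)|\le\tfrac\epsilon2\sup_{[-H,H]}|p|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-H,H]$, of total variation at most $\epsilon/2$, with $\int p\,d\nu=-(1-\epsilon/2)p(1)$ for all such $p$.

Replace the negative part of $\nu$ by its reflection with positive sign, and add mass at $0$ until the total mass is $\epsilon/2$. Neither operation changes the integrals of odd functions. Then $\alpha=(1-\epsilon/2)\delta_1+\nu$ is a probability measure on $[-H,H]$ whose odd moments of order less than $D$ vanish.

*The attack.* Draw $a_1,\dots,a_m$ independently from $\alpha$, and let $x_k\sim N(a_k\mu,I_d)$ independently. Let $\mathcal G$ be the event that at most $\epsilon m$ of the $a_k$ differ from $1$. On $\mathcal G$ the attack is admissible, and $\delta=\mathbb P(\mathcal G^c)\le e^{-\epsilon m/6}\le4^{-D}$.

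Let $\mathbb E_0$ refer to independent $N(0,I_d)$ reports, and let $L_{a,\mu}$ be the likelihood ratio with respect to that law. Put $M(X)=\mathbb E_{a,\mu}[\mathbf 1_{\mathcal G}\,\mu L_{a,\mu}(X)]$. Definition 1 gives
$$\tfrac12(1-\delta)(sd-\rho^2)\le\mathbb E_0\langle f,M\rangle\le\sqrt{(Vd/m)\,\mathbb E_0\|M\|^2}.\tag{6}$$

*The second moment.* Take an independent copy $(a',\mu')$, with corresponding event $\mathcal G'$. Set $Y=\langle\mu,\mu'\rangle$ and $Z=\langle a,a'\rangle$. Since $Y$ is symmetric,
$$\mathbb E_0\|M\|^2=\mathbb E[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}Ye^{ZY}]=\sum_{l\text{ odd}}\frac{\mathbb EY^{l+1}}{l!}\,\mathbb E[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}Z^l].\tag{7}$$
The estimates below also give the absolute convergence needed for this expansion.

Conditioning on $\mu'$ shows that $\|Y\|_{L^{l+1}}\le Cs\sqrt{l(l\vee d)}$.

On $\mathcal G'$ we have $\|a'\|^2\le2\epsilon mH^2$. Given such an $a'$, Hoeffding's inequality shows that $Z$ is centered and sub-Gaussian with parameter $\zeta=H^2\sqrt{2\epsilon m}$. On $\mathcal G\cap\mathcal G'$ we also have $|Z|\le2\epsilon mH^2\le\zeta\sqrt d$. Hence
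$$\mathbb E[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}|Z|^l]\le\big(C\zeta\sqrt{l\wedge d}\big)^l.$$
Choose $s=c_1/(\zeta\sqrt d)$ with $c_1$ small. The $l$th term of (7) is then at most $Cs\sqrt d\,2^{-l}$.

For odd $l<D$ we have $\mathbb E[Z^l\mid a']=0$, because every monomial contains an odd power of some $a_k$. For these $l$, Cauchy–Schwarz gives
$$\big|\mathbb E[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}Z^l]\big|=\big|\mathbb E[\mathbf 1_{\mathcal G^c}\mathbf 1_{\mathcal G'}Z^l]\big|\le\sqrt\delta\,(C\zeta\sqrt l)^l .$$
As $D\le d$, these terms gain a further factor $\sqrt\delta\le2^{-D}$. Altogether, $\mathbb E_0\|M\|^2\le Cs\sqrt d\,2^{-D}$.

Now $sm\sqrt d\ge c\epsilon^{3/2}\sqrt m/D^2\ge c\epsilon/D^2$. So for $C_1$ large, the right side of (6) is at most $sd/8$. We conclude that
$$\rho^2\ge sd/2\ge c\,\epsilon^{3/2}\sqrt{d/m}\,/D^2.\qquad∎$$

**Proof of (iii).** Let $s=\epsilon/m$. Draw the columns of $X$ independently from $N(0,I_m+s\mathbf 1\mathbf 1^\top)$, independently of $B$. Set
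$$\mu=sX^\top a+\sqrt{s-s^2\|a\|^2}\;g,$$
where $g\sim N(0,I_d)$ is independent of $(X,B)$.

Given $B$, each coordinate of $\mu$ has variance $s$, and its covariance with the corresponding column of $X$ is $sa$. Since $a_k=1$ outside $B$, the vectors $x_k-\mu$ with $k\notin B$ are independent $N(0,I_d)$ and independent of $\mu$.

An adversary who sees these reports can draw the remaining rows from their conditional law. However, $\mathbb E[\mu\mid X]=sX^\top\mathbb Ea=0$. Thus $0=\mathbb E\langle f,\mu\rangle\ge\frac12(sd-\rho^2)$. ∎

### B.2 Proof of Lemma 1

Let $G$ be the set of indices with $x_i=\mu+\xi_i$, and let $W_G=\sum_{i\in G}w_i$. Note that $o=3\epsilon N\le N/4$. Every pass sets a positive weight to zero, so the loop terminates.

Call a pass *safe* if $\sum_Gw_i\gamma_i\le\frac12\sum_iw_i\gamma_i$. As long as all passes are safe, $G$ loses no more weight than its complement, hence at most $o$. In that case $W_G\ge N-2o\ge2o$, and the loop condition holds. So either some recorded $\Sigma_w$ is zero, which gives the first claim, or there is a first unsafe pass.

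At that pass, put $\lambda=\|\Sigma_w\|$, so that $\sum_iw_i\gamma_i=W\lambda$. Let $\mu_G$ be the weighted mean over $G$. Then
$$W_G|\langle v,\mu_G-\mu_w\rangle|=\Big|\sum_{i\notin G}w_i\langle v,x_i-\mu_w\rangle\Big|\le\sqrt{oW\lambda/2}.$$
Consequently
$$\tfrac12W\lambda<\sum_Gw_i\langle v,x_i-\mu_G\rangle^2+W_G\langle v,\mu_G-\mu_w\rangle^2\le N\|S\|+\tfrac14W\lambda .$$
Since $W\ge N/2$, we get $\|\hat\Sigma\|\le\lambda\le8\|S\|$.

For the returned weights, $W_G\ge N-3o\ge N/4$. Put $c_i=w_i\mathbf 1\{i\in G\}/W_G-1/N$. The identity $\sum_iw_i(x_i-\hat\mu)=0$ rearranges to
$$\hat\mu-\mu-\bar\xi=\sum_ic_i\xi_i+\frac1{W_G}\sum_{i\notin G}w_i(x_i-\hat\mu).$$
We have $\sum_ic_i^2\le1/W_G-1/N\le36\epsilon/N$. By Cauchy–Schwarz, the inner products of $v$ with the two terms on the right are at most $6\sqrt{\epsilon\,v^\top Sv}$ and $4\sqrt{3\epsilon\,v^\top\hat\Sigma v}$ in absolute value. This proves (2). The last claim follows because $7(1+\sqrt8)<27$. ∎

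### B.3 Proof of Theorem 3

Condition on the attack. For each contaminated position, introduce an independent clean vector $\mu+\xi_i$. Define $\bar\xi$ and $S$ for each group as in Lemma 1. We use only the following three facts.

(a) The three groups are independent.

(b) At most $\epsilon m$ reports are replaced in each group.

(c) In each group $\mathbb E\bar\xi=0$, and for every fixed orthogonal projection $P$ of rank $r$,
$$\mathbb E\|PSP\|\le C\big(h^2+\sigma^2(1+r/m)\big).$$

To verify (c), write $\xi_i=u_i+g_i$. Bound the contribution of the $u_i$ by its trace, and apply (5) to the vectors $Pg_i$.

**Step 1: the projected estimates.** Condition on the first group. Then $\Pi$ is fixed and has rank at most $N$. The errors $e=\hat\nu-\Pi\mu$ and $e'=\hat\nu'-\Pi\mu$ are independent. Write $\mathbb E_1$ for the conditional expectation.

Apply Lemma 1 to the projected groups, and use (c) and $\|\Pi\bar\xi\|^2\le\|\Pi S\Pi\|$. For a universal $C_2\ge1$,
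$$\|\mathbb E_1e\|\le C_2\sqrt\epsilon\,\varsigma,\qquad\mathbb E_1\|e\|^2\le C_2^2\varsigma^2,\qquad\mathbb E_1\|e'\|^2\le C_2^2\varsigma^2.\tag{8}$$

**Step 2: the gain from the correction.** Suppose $\hat\Sigma\ne0$. Define
$$\|v\|_*=\sqrt{v^\top\hat\Sigma v},\qquad q=\|\mu\|_*,\qquad\tau=\varsigma\|\hat\Sigma\|^{1/2},\qquad\lambda=\frac{10}{\tau+\|\hat\nu'\|_*}.$$
Then $f-\hat\mu=\lambda\hat\Sigma\hat\nu$. By (8), $\mathbb E_1\|\hat\nu'\|_*\le q+C_2\tau$. Jensen's inequality gives
$$\frac{10}{q+2C_2\tau}\le\mathbb E_1\lambda\le\frac{10}\tau .$$

Now $\hat\Sigma\Pi=\hat\Sigma$, and $\lambda$ is conditionally independent of $e$. Therefore
$$\mathbb E_1\langle f-\hat\mu,\mu\rangle=(\mathbb E_1\lambda)\big(q^2+\mu^\top\hat\Sigma\,\mathbb E_1e\big).$$
By (8), $|\mu^\top\hat\Sigma\,\mathbb E_1e|\le C_2\sqrt\epsilon\,\tau q\le\frac12q^2+\frac12C_2^2\epsilon\tau^2$. Hence
$$\mathbb E_1\langle f-\hat\mu,\mu\rangle\ge\frac{5q^2}{q+2C_2\tau}-5C_2^2\epsilon\tau .$$

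If $q\ge2C_2\tau$, the fraction is at least $2.5q\ge7\sqrt\epsilon q$, because $\epsilon\le1/12$. Otherwise it is at least $q^2/(C_2\tau)\ge7\sqrt\epsilon q-13C_2\epsilon\tau$. In both cases
$$\mathbb E_1\langle f-\hat\mu,\mu\rangle\ge7\sqrt\epsilon\,q-C\epsilon\tau.\tag{9}$$
This also holds when $\hat\Sigma=0$, since both sides then vanish.

**Step 3: descent.** From now on, $\bar\xi$ and $S$ refer to the first group. Inequality (2) with $v=\mu$ gives
$$\langle\hat\mu,\mu\rangle\ge\|\mu\|^2+\langle\bar\xi,\mu\rangle-7\sqrt{\epsilon\,\mu^\top S\mu}-7\sqrt\epsilon\,q .$$
Adding (9) cancels the term in $q$.

Fact (c) with $r=1$ gives $\mathbb E\mu^\top S\mu\le C\varsigma^2\|\mu\|^2$. Fact (c) with $r=d$, together with Lemma 1, gives $\mathbb E\|\hat\Sigma\|\le8\,\mathbb E\|S\|\le C\Lambda$. Taking expectations and using $\varsigma^2\le\Lambda$,
$$\mathbb E\langle f,\mu\rangle\ge\|\mu\|^2-C\sqrt\epsilon\,\varsigma\|\mu\|-C\epsilon\varsigma\sqrt\Lambda\ge\tfrac12\|\mu\|^2-C'\epsilon\varsigma\sqrt\Lambda .$$
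This is the claimed radius.

**Step 4: the second moment.** Lemma 1 gives $\|\hat\mu-\mu\|\le C\|S\|^{1/2}$. Also $\|\hat\nu\|_*\le\|\hat\nu'\|_*+\|\hat\Sigma\|^{1/2}\|e-e'\|$, so
$$\|f-\hat\mu\|\le\lambda\|\hat\Sigma\|^{1/2}\|\hat\nu\|_*\le10\|\hat\Sigma\|^{1/2}\big(1+\|e-e'\|/\varsigma\big).$$
By (8), $\mathbb E_1\|f-\hat\mu\|^2\le C\|\hat\Sigma\|$. Therefore $\mathbb E\|f\|^2\le C(\|\mu\|^2+\Lambda)$. ∎

### B.4 Proof of Corollary 1

Let $\Delta_t=\mathbb E\mathcal L(\theta_t)-\inf\mathcal L$. Both schedules satisfy $\eta_t\le1/(2LV)$. Smoothness and Definition 1, applied conditionally on the past, give
$$\Delta_{t+1}\le\Delta_t-\frac{\eta_t}4\mathbb E\|\nabla\mathcal L(\theta_t)\|^2+\frac{\eta_t}2\rho^2+\frac{LV\eta_t^2}2\Lambda .$$
Summing over $t$ proves (i).

For (ii), strong convexity gives $\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ge2\Delta_t/L$. Put $D_t=\Delta_t-L\rho^2$, $t_0=8L^2V$ and $r=t+t_0$. Then
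$$D_{t+1}\le(1-2/r)D_t+8L^3V\Lambda/r^2 .$$
Multiplying by $r(r-1)$ and summing yields
$$D_T\le\frac{t_0^2\Delta_0}{T^2}+\frac{8L^3V\Lambda}T .$$
It remains to use $\mathbb E\|\theta_T-\theta^*\|^2\le2L\Delta_T$ and $\Lambda/T=h^2/T+\sigma^2d/K$. ∎

### B.5 Proof of Proposition 1

Write the uncontaminated sample means as $\theta^*+u_k+g_k$, where $u_k=\theta^{(k)*}-\theta^*$. Their average is $\bar z=\theta^*+\bar g$. With probability at least $1-e^{-d}$, we have $\|\bar g\|^2\lesssim\sigma^2d/K$. We verify (a)–(c) of Section B.3 conditionally on the data, with $\mu=\theta_t-\bar z$ and $\xi_k=\bar g-u_k-g_k$.

**Fact (c).** For an $N\times d$ matrix $M$, let $\Psi(M)$ be the average of
$$\sigma^{-2}\Big\|\sum_{k\in I}Mg_kg_k^\top M^\top\Big\|$$
over all $N$-subsets $I\subseteq[K]$. If $\|M\|\le1$, then (5) shows that each of these variables $Y$ satisfies $\mathbb Ee^{cY}\le e^{CN}$.

Let $p=\lfloor K/N\rfloor\ge d$. The quantity $\Psi(M)$ is an average, over permutations of $[K]$, of means of $p$ independent variables of this kind. Jensen's inequality gives $\mathbb Ee^{cp\Psi(M)}\le e^{CpN}$. Thus $\Psi(M)\le C'N$ with probability at least $1-e^{-3Nd}$.

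The function $\sqrt\Psi$ is a seminorm, and the spectral unit ball has a $1/2$-net of size at most $5^{Nd}$. So $\sup_{\|M\|\le1}\Psi(M)\le4C'N$ with probability at least $1-e^{-d}$.

This bounds the contribution of the $g_k$ to (c) for all projections of rank at most $N$ simultaneously. For a larger rank $r$, split the range into $\lceil r/N\rceil$ orthogonal pieces and add the bounds. The $u_k$ contribute at most $Ch^2$, and $\bar g$ contributes at most $C\sigma^2$. Also $\mathbb E\bar\xi=0$, because the $\xi_k$ sum to zero.

**Facts (a) and (b).** The groups are drawn independently. By the Chernoff bound for sampling without replacement, a group contains more than $\epsilon m=3\epsilon N$ contaminated tasks with probability at most $e^{-\epsilon m/3}$.

Consider the process in which every such group is replaced by its uncontaminated version. It satisfies (a)–(c), and it agrees with the actual process except with probability $3Te^{-\epsilon m/3}$.

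We take the universal constants of Theorem 3 large enough to cover the constant just obtained in (c). The proof of Corollary 1(ii) then applies to this process, with objective $\frac12\|\theta-\bar z\|^2$. Markov's inequality and the bound on $\|\bar z-\theta^*\|$ complete the proof. ∎
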